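# When Small Submatrices Decide Subspace Clustering: A Classification of Hereditary Patterns of Missing Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

COMPLETION TO SUBSPACE CLUSTERING asks whether the missing entries of a matrix can be filled in so that its rows lie in $t$ subspaces of dimension at most $d$. Over a fixed prime field, it is known to be fixed-parameter tractable in $d+t+k$ when deleting $k$ rows and columns leaves a complete matrix. We study the problem without side constraints, let the field vary, and replace complete matrices by an arbitrary hereditary class $\mathcal P$ of observation patterns. We show that one combinatorial condition, *shallowness*, governs the outcome.

Every no-instance, over every field, contains a no-instance of size bounded in $d+t+k$ if and only if $\mathcal P$ is shallow. If $\mathcal P$ is shallow and decidable, then the decision problem is fixed-parameter tractable over a prime field given in the input, and over $\mathbb R$ and $\mathbb C$ for rational data. If $\mathcal P$ is not shallow, then the problem with the prime in the input is W[1]-hard, in general under non-uniform reductions. We also show that minimum-rank completion with the prime in the input is W[1]-hard parameterized by the number of incomplete rows.

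## Introduction

**Problem Definition and Motivation** Ganian, Kanj, Ordyniak, and Szeider (2020) introduced COMPLETION TO SUBSPACE CLUSTERING (CSC). Without side constraints on the rows, its decision version reads as follows.

> Can the missing entries of a matrix $\mathbf M$ be chosen so that its rows split into at most $t$ sets, each of rank at most $d$?

The problem is NP-hard over GF(2) already for $t=1$ and $d=3$ (Peeters 1996), so the positions of the missing entries have to be restricted. Ganian et al. (2020) use the *covering number* $k$, the least number of rows and columns that contain all missing entries. They prove that CSC is fixed-parameter tractable (FPT) in $d+t+k$ over every fixed prime field, even if the rows must satisfy a system of linear equations.

Their proof uses the fact that a yes-instance then has boundedly many distinct rows. This fails over the reals. It also fails when the domain is part of the input, an extension they propose for future work. The covering number is moreover a severe restriction, since it is large as soon as the diagonal is missing. We ask which patterns of missing entries keep CSC tractable when the field is not fixed.

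Most work on deterministic patterns concerns the identifiability of generic matrices (Király, Theran, and Tomioka 2015; Pimentel-Alarcón, Boston, and Nowak 2016) or approximate recovery (Chatterjee 2020). Closer to our question, Cohen et al. (1989) study when the minimum rank is determined by fully specified or triangular submatrices. For complete data, covering points by few low-dimensional flats is FPT (Langerman and Morin 2005). For incomplete data with the prime in the input, Ganian et al. (2018) place rank minimization in XP parameterized by the number of incomplete rows, without a matching lower bound.

**Contribution** We classify all hereditary classes $\mathcal P$ of patterns, with $k$ now the number of rows and columns whose deletion leaves a pattern in $\mathcal P$. There are two sources of hardness in the bipartite graph of observed positions: large induced matchings, and long *threads*, which are coloured paths without certain forward chords. We call $\mathcal P$ *shallow* if it has neither.

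1. Bounded-size submatrices certify all no-instances, uniformly over all fields, exactly when $\mathcal P$ is shallow. This extends the characterization of rank by minors to incomplete data.
2. With the prime in the input, CSC is FPT in $d+t+k$ on every decidable shallow class. On every class that is not shallow, it is W[1]-hard under non-uniform reductions. The algorithm also works over $\mathbb R$ and $\mathbb C$.
3. With the prime in the input, the covering number no longer suffices if linear equations are allowed or if $d$ is unbounded. Both problems are W[1]-hard, which closes the gap left by Ganian et al. (2018).

Shallow classes include the patterns with no $s\times s$ block of missing entries, and those in which every row misses one interval of columns. Table 1 gives an overview.

| patterns | constraints | parameter | complexity | result |
|---|---|---|---|---|
| shallow, decidable | none | $d+t+k$ | FPT | Theorem 18 |
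| not shallow | none | $d+k$, with $t=1$ | W[1]-hard (non-uniformly) | Theorems 7, 8 |
| no missing $s\times s$ block | none | $d+t+s$ | FPT | Corollary 19 |
| one gap per row | none | $d+t+k$ | FPT | Theorem 20 |
| one short cyclic gap per row | none | $d+k$, with $t=1$ | W[1]-hard | Theorem 20 |
| complete | linear | $d+k$, with $t=1$ | W[1]-hard | Theorem 21 |
| complete | none | $k$, with $t=1$ | W[1]-hard | Theorem 21 |

Table 1: Results over GF($p$) with $p$ in the input. Here $k$ is the deletion distance to the class in the first column.

The positive results have two ingredients. The first merges many partial list homomorphisms into a total one. The second reduces completion over any field to list homomorphisms into graphs of bounded size. Finiteness of obstructions to list colouring has been studied for particular hereditary classes (Chudnovsky et al. 2020), and threads resemble the definable paths that obstruct labelled well-quasi-ordering (Dumas and Lopez 2026). We also use the representation of neighbourhoods by few vertices (Belmonte and Vatshelle 2013), recursive boosting (Schapire 1990), and iterative compression (Reed, Smith, and Vetta 2004).

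## Preliminaries

**Matrices** Missing entries are written $\bullet$. A *completion* of $\mathbf M$ replaces them by field elements. It is a *$(d,t)$-completion*, where $d,t\ge1$, if its rows can be partitioned into at most $t$ *clusters* of rank at most $d$. Such a completion has rank at most $td$. For a set $S$ of rows and columns, $\mathbf M[S]$ is the submatrix they form.

The *mask* of $\mathbf M$ is the bipartite graph on its rows and columns whose edges are the known positions. We write $N(y)$ for the neighbourhood of a vertex, $N(Y)=\bigcup_{y\in Y}N(y)$, and $[n]=\{1,\dots,n\}$. A class of masks is *hereditary* if it is closed under permuting and deleting rows and columns.

**List Homomorphisms** Let $H$ be a bipartite graph whose vertices are called row colours and column colours. Let each vertex $y$ of a mask $G$ have a list $\Lambda(y)$ of colours of its own side. A *colouring* of $G$ picks a colour from every list so that edges of $G$ map to edges of $H$. A *partial colouring* is a colouring of an induced subgraph.

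**Tools** For parameterized complexity, see Downey and Fellows (2013). A *non-uniform* reduction may use polynomial-length advice that depends only on the input length. W[1]-hardness under such reductions excludes an FPT algorithm unless $\mathrm{W[1]}\subseteq\mathrm{FPT/poly}$.

An *$\varepsilon$-net* of a set system on $U$ is a subset of $U$ that meets every member of size greater than $\varepsilon|U|$. Besides Ramsey's theorem, we use two published results.

**Proposition 1** (Chazelle and Matoušek 1996). *Suppose that a set system on $U$ has at most $(m+1)^c$ traces on every $m$-element subset, and that they can be listed in time $O((m+1)^{c+1})$. Then an $\varepsilon$-net of size $f(c,\varepsilon)$ can be found deterministically in time $f(c,\varepsilon)|U|$, for a computable $f$.*

**Proposition 2** (Kayal 2005; Renegar 1992). *Solvability of a system of quadratic equations is FPT in the number of variables, both over $\mathrm{GF}(p)$ with $p$ given in binary and over $\mathbb R$ for rational coefficients.*

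## Problem Formulation and Parameters

Fix a nonempty hereditary class $\mathcal P$. A matrix is *within distance $k$* of $\mathcal P$ if deleting at most $k$ rows and columns in total leaves a mask in $\mathcal P$.

> $\mathrm{CSC}_{\mathcal P}$
>
> **Input:** A prime $p$, integers $d,t,k$, and an incomplete matrix $\mathbf M$ over GF($p$), promised to be within distance $k$ of $\mathcal P$.
>
> **Parameter:** $d+t+k$.
>
> **Question:** Does $\mathbf M$ have a $(d,t)$-completion?

The deletion set need not be given. If $\mathcal P$ consists of the complete bipartite graphs, the distance is the covering number. In the variants over $\mathbb R$ and $\mathbb C$, the known entries are rational.

An *obstruction* is a matrix that has no $(d,t)$-completion although all its proper submatrices have one. We call $\mathcal P$ *local* if there is a function $f$ such that, over every field, every obstruction within distance $k$ of $\mathcal P$ has at most $f(d,t,k)$ rows and columns.

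**Problem Parameterizations** Let $w(G)$ be the largest size of an induced matching in $G$. A *$q$-thread* of length $n$ is a path $x_0,\dots,x_n$, with a colour $c(i)\in[q]$ on each edge $x_ix_{i+1}$, such that

$$i<j\ \text{ and }\ c(i)=c(j)\quad\Longrightarrow\quad x_ix_{j+1}\notin E(G).\tag{1}$$

For example, the 1-threads are the induced paths. Subpaths of $q$-threads are $q$-threads. Let $\ell_q(G)$ be the largest length of a $q$-thread in $G$. The class $\mathcal P$ is *shallow* if $w$ is bounded on $\mathcal P$ and, for each $q$, so is $\ell_q$.

**Theorem 3.** *Let $\mathcal P$ be a hereditary class of masks.*

*(a) $\mathcal P$ is local if and only if it is shallow.*

*(b) If $\mathcal P$ is shallow and decidable, then $\mathrm{CSC}_{\mathcal P}$ is FPT, as are its variants over $\mathbb R$ and $\mathbb C$.*

*(c) If $\mathcal P$ is not shallow, then $\mathrm{CSC}_{\mathcal P}$ is W[1]-hard under non-uniform reductions, even for $t=1$ and $p$ in unary.*

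The advice in (c) only supplies a long thread. It is not needed if $w$ is unbounded on $\mathcal P$, or if long threads in $\mathcal P$ can be constructed in polynomial time.

**Observation 4.** *Let $\mathcal P$ be shallow. On masks within distance $k$ of $\mathcal P$, the values $w$ and $\ell_q$ are bounded in terms of $k$ and $q$. The bounds are computable if $\mathcal P$ is decidable.*

*Proof.* Deleting $k$ vertices destroys at most $k$ edges of a matching, and cuts a thread into at most $k+1$ threads. To compute a bound on $\ell_q$ over $\mathcal P$, search for the least $n$ such that no member with $n+1$ vertices has a $q$-thread of length $n$. By heredity, no member at all has one. □

## The Complexity of Completion on Hereditary Classes

We prove the negative half of Theorem 3 first, and then the positive half.

### Lower Bounds

An instance of SELECTION consists of linear forms $L_1,\dots,L_g$ on $\mathbb F^\kappa$ and finite sets $A_1,\dots,A_g\subseteq\mathbb F$. It asks for $\theta\in\mathbb F^\kappa$ with $L_i(\theta)\in A_i$ for all $i$.

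**Observation 5.** SELECTION *is W[1]-hard parameterized by $\kappa+g$, both over $\mathrm{GF}(p)$ with $p$ in unary and over every field of characteristic zero.*

*Proof.* We reduce from $\kappa$-CLIQUE in a graph $([n],E)$ with $E\neq\emptyset$. In the finite case, use the least prime $p>n^2+n$. Require $\theta_a\in[n]$ for all $a$, and $\theta_a+n\theta_b\in\{i+nj: ij\in E\}$ for all $a<b$. The map $(i,j)\mapsto i+nj$ is injective on $[n]^2$, so the solutions are the ordered cliques. □

We describe instances by *templates*. Give each row and column of $\mathbf M$ a vector in $(\mathbb F\cup\{\bullet\})^D$. Collect these vectors as the rows of $\mathbf U$ and the columns of $\mathbf V$, and put

$$\widehat{\mathbf M}=\begin{pmatrix}\mathbf I_D&\mathbf V\\ \mathbf U&\mathbf M\end{pmatrix}.$$

Taking the Schur complement of $\mathbf I_D$ gives the following.

**Observation 6.** *$\widehat{\mathbf M}$ has a $(D,1)$-completion if and only if the templates can be completed to vectors $u(y)$ and $v(z)$ with $\langle u(y),v(z)\rangle=\mathbf M[y,z]$ at all known positions.*

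**Theorem 7.** *If $w$ is unbounded on $\mathcal P$, then $\mathcal P$ is not local, and $\mathrm{CSC}_{\mathcal P}$ is W[1]-hard for $t=1$ and $p$ in unary.*

*Proof.* Given a SELECTION instance, let $D=\kappa+g$. Create a column $b$ with template $(\bullet^\kappa,1^g)$, and call its unknown part $\theta$.

For every $i\in[g]$ and $\alpha\in\mathrm{GF}(p)\setminus A_i$, create a row $y$ and a column $z$. The first $\kappa$ template coordinates are the coefficients of $-L_i$ for $y$, and zero for $z$. Both templates have $\bullet$ in coordinate $\kappa+i$ and zero in the remaining coordinates. Set $\mathbf M[y,b]=-\alpha$ and $\mathbf M[y,z]=1$. All other entries of $\mathbf M$ are missing.

The first entry forces the unknown coordinate of $y$ to equal $L_i(\theta)-\alpha$. The second can be satisfied exactly when this value is nonzero. Hence $\widehat{\mathbf M}$ has a $(D,1)$-completion if and only if the SELECTION instance is solvable. Without $b$, the mask of $\mathbf M$ is a matching, and every matching lies in $\mathcal P$. So we may take $k=2D+1$.

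For non-locality, take $\kappa=g=1$, $L_1(\theta)=\theta$ and $A_1=\emptyset$. This no-instance becomes a yes-instance when any of the $p$ columns $z$ is deleted. Every obstruction inside it therefore has at least $p$ columns, while $d$ and $k$ are constant. □

**Theorem 8.** *Suppose that $\ell_q$ is unbounded on $\mathcal P$ for some $q$. Then $\mathcal P$ is not local. Moreover, $\mathrm{CSC}_{\mathcal P}$ with $p$ in unary and its variants over $\mathbb R$ and $\mathbb C$ are W[1]-hard for $t=1$ under non-uniform reductions. The reductions are uniform if a member of $\mathcal P$, together with a $q$-thread of length $n$ in it, can be constructed in time $n^{O(1)}$.*

*Proof.* Given a SELECTION instance, take a $q$-thread of sufficient polynomial length in a member of $\mathcal P$. The thread and the graph it induces are the advice. Choose $g$ vertex-disjoint subpaths such that the $i$-th begins and ends with a column and contains $|A_i|$ rows. Label these rows $y$ bijectively by the elements $\alpha_y\in A_i$.

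Refine the colours so that the colour of an edge determines its subpath and whether it leads from a row to a column. There are now at most $2qg$ colours. Templates have $\kappa$ initial coordinates and one coordinate per colour. Let $D$ be their length.

- A vertex $x$ of a subpath has $\bullet$ at the colours of its incoming and outgoing edges, and zero at all other colours. Call the two unknowns $\mathrm{in}(x)$ and $\mathrm{out}(x)$. Put $\mathrm{in}(x)=0$ for the first vertex of the subpath and $\mathrm{out}(x)=0$ for the last.
- The initial coordinates are the coefficients of $-L_i$ for rows of subpath $i$, and zero for its columns.
- An extra row $a$ has template $(0^\kappa,1,\dots,1)$. An extra column $b$ has template $(\bullet^\kappa,1,\dots,1)$, with unknown part $\theta$.

For rows $y$ and columns $z$ of the subpaths, set $\mathbf M[y,b]=-\alpha_y$ and $\mathbf M[a,z]=1$. Set $\mathbf M[y,z]=0$ whenever $y$ and $z$ are adjacent in the chosen member of $\mathcal P$. All other entries are missing, so $\widehat{\mathbf M}$ is within distance $2D+2$ of $\mathcal P$.

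On subpath $i$, the entries in $a$ and $b$ say that

$$\mathrm{in}(z)+\mathrm{out}(z)=1,\qquad \mathrm{in}(y)+\mathrm{out}(y)=L_i(\theta)-\alpha_y.\tag{2}$$

The inner product of a row and a column of the subpaths has at most two terms. Each has the form $\mathrm{out}(x)\,\mathrm{in}(x')$, where $x,x'$ are the two vertices in some order and the outgoing colour of $x$ is the incoming colour of $x'$.

Suppose that the templates can be completed but $L_i(\theta)\notin A_i$. Write subpath $i$ as $x_0,x_1,\dots$. By (2), $\mathrm{in}(x_j)+\mathrm{out}(x_j)\ne0$ for all $j$. If $\mathrm{in}(x_j)=0$, then $\mathrm{out}(x_j)\neq0$, and the zero entry on the edge $x_jx_{j+1}$ gives $\mathrm{in}(x_{j+1})=0$. By induction, the last vertex has $\mathrm{in}=\mathrm{out}=0$, a contradiction.

Conversely, let $\theta$ be a solution, and let $x_\tau$ be the row of subpath $i$ labelled $L_i(\theta)$. Put $\mathrm{in}(x_j)=0$ for $j\le\tau$ and $\mathrm{out}(x_j)=0$ for $j\geq\tau$. Define the other unknowns by (2). A nonzero term $\mathrm{out}(x_j)\,\mathrm{in}(x_{j'+1})$ requires $j<\tau\le j'$ and $c(j)=c(j')$. By (1), the corresponding entry is missing. Thus all known entries are respected.

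For non-locality, use one arbitrarily long subpath, with $L_1=0$ and all labels equal to $1$. The same arguments show that this is a no-instance, and that deleting any row $x_\tau$ makes it a yes-instance. □

### Merging Partial Colourings

In this subsection $H$ has $q$ vertices, and $w,\ell\geq1$ are upper bounds on $w(G)$ and $\ell_q(G)$. Induced subgraphs inherit both bounds.

A colour $\gamma$ is *safe* for a vertex $y$ under a partial colouring $\varphi$ if $\gamma\in\Lambda(y)$ and $N(y)\subseteq N(\varphi^{-1}(\gamma))$. If $\varphi(y)$ is defined, it is safe for $y$.

**Observation 9.** *If $yz\in E(G)$, and $\gamma$ and $\delta$ are safe for $y$ and $z$ under the same $\varphi$, then $\gamma\delta\in E(H)$.*

*Proof.* Since $z\in N(y)$, the vertex $z$ has a neighbour $y'$ with $\varphi(y')=\gamma$. Since $y'\in N(z)$, the vertex $y'$ has a neighbour coloured $\delta$. □

**Lemma 10.** *A walk whose steps are coloured with $q$ colours so that (1) holds has at most $\bar\ell:=q(q+1)^\ell$ steps.*

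*Proof.* By (1), two steps of the same colour cannot leave the same vertex. So each vertex is left at most $q$ times. Join every visited vertex other than $x_0$ to the vertex from which it is first entered. This gives a tree rooted at $x_0$ with at most $q$ children per node. A path from the root uses steps of the walk in their original order, so it is a $q$-thread. The tree therefore has depth at most $\ell$, and at most $(q+1)^\ell$ vertices. □

The next lemma is the combinatorial heart of the paper.

**Lemma 11.** *There is a computable $T=T(q,w,\ell)\geq2$ with the following property. Given partial colourings $\varphi_1,\dots,\varphi_T$ of $G$ such that each vertex is uncoloured in at most one of them, a colouring of $G$ can be found in time FPT in $q+w+\ell$.*

*Proof.* We call the indices *times*, and say that a colour is safe at time $i$ if it is safe under $\varphi_i$. Put $T_0=(qw+1)(2q+1)^{\bar\ell+1}$.

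*Step 1: Convexity.* Label each set of $2w+1$ times by the set of colours $\gamma$ with the following property: for some vertex, $\gamma$ is unsafe at the middle time and safe at the other $2w$. By Ramsey's theorem, if $T$ is large enough, there are $T_0$ times all of whose $(2w+1)$-subsets have the same label. Find them by brute force, discard the other times, and renumber them $1,\dots,T_0$.

Suppose that the common label contains some $\gamma$. For each $i\in\{w+1,\dots,2w+1\}$, let $y_i$ be a witness for the set $\{i-w,\dots,i+w\}$. Pick $z_i\in N(y_i)\setminus N(\varphi_i^{-1}(\gamma))$. For $j\ne i$ in this range, $\gamma$ is safe for $y_j$ at time $i$, so $z_i\notin N(y_j)$. All $y_i$ lie on the side of $\gamma$. The edges $y_iz_i$ thus form an induced matching of size $w+1$, which is impossible. Hence:

> If $\gamma$ is safe for $y$ at $w$ times before $i$ and at $w$ times after $i$, then it is safe for $y$ at time $i$.

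*Step 2: Windows.* The interval $[T_0]$ is the *window* of level $0$. Split every window of level at most $\bar\ell$ into $2q+1$ equal intervals, its *children*, which are windows of the next level. Every window has at least $qw+1$ times.

Fix a vertex $y$ and a window of level at most $\bar\ell$. In each child, $y$ is coloured at least $qw$ times, so some colour is safe for $y$ at least $w$ times. Three children yield the same colour. By Step 1, this colour is safe throughout the middle one of the three. Hence:

> For every vertex $y$, every window of level at most $\bar\ell$ has a child throughout which one colour is safe for $y$.

*Step 3: Resolving conflicts.* A *record* is a triple $(y,\gamma,W)$ such that $\gamma$ is safe for $y$ throughout the window $W$. Initially we create one record of level 1 for each vertex. Records are never deleted, and the newest record of a vertex is *current*.

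A created record $(y,\gamma,W)$, current or not, *blocks* a current record $(z,\delta,W')$ if $yz\in E(G)$, $\gamma\delta\notin E(H)$, and $W$ lies entirely after $W'$. While some current record $(z,\delta,W')$ is blocked, choose a blocker $(y,\gamma,W)$ of it **of minimum level**. Use Step 2 to create a new record for $z$ on a child of $W$, and call the blocker its *parent*.

We must show that the level $s$ of the chosen blocker is at most $\bar\ell$. Following parents gives records $(y_j,\gamma_j,W_j)$ of levels $j=1,\dots,s$, with $W_1\supseteq\dots\supseteq W_s$, the last of which is the blocker. Put $y_{s+1}=z$. Then $y_1,\dots,y_{s+1}$ is a walk. Give its $j$-th step the colour $\gamma_j$.

We claim that this walk satisfies (1). Suppose that $i<j$, $\gamma_i=\gamma_j$ and $y_iy_{j+1}\in E(G)$. Record $j$ was chosen as a blocker of some record $(y_{j+1},\delta',W'')$, and record $i$ existed at that moment. Since $\gamma_i\delta'\notin E(H)$, Observation 9 shows that $W_i$ and $W''$ are disjoint. The interval $W_i$ contains $W_j$, which lies after $W''$. So $W_i$ lies after $W''$ as well. Record $i$ was therefore a blocker of smaller level, a contradiction. Lemma 10 now gives $s\le\bar\ell$.

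The current window of a vertex only moves to later times, so at most $T_0|V(G)|$ records are created. When the process stops, the current colours form a colouring. Indeed, the ends of a violated edge would have disjoint windows by Observation 9, and the later record would block the earlier. □

**Theorem 12.** *Every minimal non-colourable induced subgraph of $G$ has fewer than $T$ vertices. In time FPT in $q+w+\ell$, one can find either a colouring of $G$ or such a subgraph.*

*Proof.* If a minimal non-colourable graph had $T$ vertices or more, deleting $T$ of them one at a time would give partial colourings contradicting Lemma 11. It remains to find a colouring whenever one exists, because a minimal subgraph can then be found by deleting vertices greedily.

Let $n=|V(G)|\geq2$ and $\varepsilon_h=2^{-2^h}/T^2$, so that $\varepsilon_{h+1}=T^2\varepsilon_h^2$. We define procedures $\mathsf P_h$ that take a family $\mathcal U$ of vertex sets. The procedure $\mathsf P_h$ either correctly reports that $G$ is not colourable, or returns a partial colouring that leaves at most $\varepsilon_h|U|$ vertices of each $U\in\mathcal U$ uncoloured.

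*The procedure $\mathsf P_0$.* Any set of vertices on one side has a subset of size at most $w$ with the same neighbourhood. Indeed, every member of a minimal such subset has a private neighbour, and these edges form an induced matching.

Say that a tuple $(R_\gamma)_{\gamma\in V(H)}$ of vertex sets *covers* $y$ if $N(y)\subseteq N(R_\gamma)$ for some $\gamma\in\Lambda(y)$. Consider the set system formed by the uncovered sets of all tuples. Given a vertex set $Y$, replace each $R_\gamma$ by
$$\{y\in Y:\gamma\in\Lambda(y),\ N(y)\subseteq N(R_\gamma)\},$$
and then by a subset of size at most $w$ with the same neighbourhood. This does not change which vertices of $Y$ are covered. So the traces on $Y$ can be listed by trying at most $(|Y|+1)^{qw}$ tuples. Proposition 1 thus applies, with an extra factor $n^{O(1)}$ in the running time.

Compute an $\varepsilon_0$-net of the system restricted to each $U\in\mathcal U$, and let $Y$ be the union of these nets. Search for a partial colouring $\varphi$ with domain in $Y$ and at most $w$ vertices of each colour, whose colour classes cover $Y$. If $G$ is colourable, such a $\varphi$ exists: restrict a colouring to $Y$ and shrink its classes. So we may reject if there is none.

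Otherwise, give each covered vertex a colour that is safe under $\varphi$. This is a partial colouring by Observation 9. The uncovered set avoids every net, so it has at most $\varepsilon_0|U|$ vertices in each $U$.

*The procedure $\mathsf P_{h+1}$.* Call $\mathsf P_h$ a total of $T$ times, and reject if any call rejects. Let $F_i$ be the set left uncoloured by call $i$. Call $i$ receives all $U\in\mathcal U$ and all sets $U_i=U\cap(F_1\cup\dots\cup F_{i-1})$. Then $|U_i|\le T\varepsilon_h|U|$, and hence $|F_i\cap U_i|\le T\varepsilon_h^2|U|$.

Let $F$ consist of the vertices that lie in at least two of the $F_i$. Summing over $i$ gives $|F\cap U|\le T^2\varepsilon_h^2|U|=\varepsilon_{h+1}|U|$. Apply Lemma 11 to $G-F$ and return the result.

*Running time.* Run $\mathsf P_h(\{V(G)\})$ for $h=\lceil\log_2\log_2n\rceil$. Since $\varepsilon_hn<1$, it rejects or colours all of $G$. There are $T^h\le(2\log_2n)^{\log_2T}$ calls to $\mathsf P_0$, each on at most $2^h\le2\log_2n$ sets. The total time is therefore $c\,(\log n)^c\,n^{O(1)}$ for a computable $c=c(q,w,\ell)$. This is FPT, because $(\log n)^c\le c^{O(c)}n$. □

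### From Colourings to Completions

From now on $\mathcal P$ is shallow, and $\mathbf M$ is a matrix over a field $\mathbb F$ within distance $k$ of $\mathcal P$. Let $G$ be its mask and $w$ the bound from Observation 4. Put
$$\rho(r)=3^{2r+w},\qquad\beta(r)=2^{2^{\rho(r)}}.$$

Let $\mathbf X$ be a complete matrix, over any field, with the rows and columns of $G$. A *row core* of $\mathbf X$ is a set $R$ of rows such that, for every column $z$, the rows of $\mathbf X$ in $N(z)\cap R$ span the same space as those in $N(z)$. *Column cores* are defined symmetrically.

**Lemma 13.** *If $\mathbf X$ has rank at most $r$, every inclusion-minimal row or column core has size at most $\rho(r)$.*

*Proof.* Let $R$ be a minimal row core. Each $y\in R$ has a neighbour $z_y$ such that $\mathbf X[y,*]$ is not spanned by the other rows in $N(z_y)\cap R$. Order $R$. Give a pair $y<y'$ type 1 if $y\in N(z_{y'})$, otherwise type 2 if $y'\in N(z_y)$, and otherwise type 3.

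In a set whose pairs all have type 1, no row is spanned by the earlier ones, so the set has size at most $r$. The same holds for type 2 with the order reversed. A set whose pairs all have type 3 gives an induced matching, so it has size at most $w$. The standard three-colour Ramsey bound yields $|R|\le3^{2r+w}$. □

**Lemma 14.** *Let $\mathbf Z$ have rank at most $r$ and vanish on all edges of $G$. Then the rows and the columns can each be partitioned into at most $\beta(r)$ classes so that $\mathbf Z$ vanishes on every product of two classes that contains an edge.*

*Proof.* Let $E_z$ be the span of the rows of $\mathbf Z$ in $N(z)$. All its vectors vanish in coordinate $z$. By Lemma 13, there are at most $2^{\rho(r)}$ distinct spaces $E_z$. Classify the columns by $E_z$, and the rows by which of these spaces contain them. Let $yz$ be an edge, and let $y'$ and $z'$ lie in the classes of $y$ and $z$. Then $\mathbf Z[y',*]\in E_z=E_{z'}$, so $\mathbf Z[y',z']=0$. □

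Thus any two low-rank completions agree on a bounded number of blocks that together contain all known positions. This lets us use one completion, possibly of too large a rank, to search for another.

**Lemma 15.** *Let $\mathbf Y$ be a completion of $\mathbf M$ over $\mathbb F$ of rank at most $r$. There is a set $S$ of rows and columns, of size bounded in terms of $d,t,k,r$, such that over every extension field of $\mathbb F$ a $(d,t)$-completion of $\mathbf M[S]$ yields one of $\mathbf M$.*

*If $\mathcal P$ is decidable and $\mathbb F$ is $\mathrm{GF}(p)$ or $\mathbb Q$, then $S$ can be computed from $\mathbf Y$, and completions over $\mathbb F$ can be lifted, in time FPT in $d+t+k+r$.*

*Proof.* Take $t\beta(r+td)$ row colours and equally many column colours, and let $q$ be their total number. For every bipartite graph $H$ on these colours we build a search tree.

A node holds a set $B_\gamma$ of rows for each row colour $\gamma$, and a set $B_\gamma$ of columns for each column colour. At the root all these sets are empty. The list $\Lambda(y)$ consists of the colours $\gamma$ on the side of $y$ such that, in $\mathbf Y$, the vector of $y$ is spanned by the vectors of $B_\gamma$.

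Apply Theorem 12 to these lists. If $G$ is colourable, the node is a *successful* leaf. Otherwise we obtain a non-colourable set $O$ of fewer than $T$ vertices. Add $O$ to $S$. For each $y\in O$ and each colour $\gamma\notin\Lambda(y)$ on its side, create a child by adding $y$ to $B_\gamma$.

The vectors of each $B_\gamma$ stay linearly independent, so the depth is at most $qr$. Each node has fewer than $Tq$ children. With Observation 4, this bounds $|S|$ and the running time.

Now let $\mathbf X$ be a $(d,t)$-completion of $\mathbf M[S]$ over an extension field. Apply Lemma 14 to $\mathbf X-\mathbf Y[S]$ and $G[S]$, and refine the row classes by the clusters of $\mathbf X$. Name the classes by distinct colours, obtaining a map $\varphi$ on $S$. Let $H$ join two colours exactly when $G[S]$ has an edge between their classes. Then

$$\mathbf X=\mathbf Y\ \text{ on }\ \varphi^{-1}(\gamma)\times\varphi^{-1}(\delta)\quad\text{for all }\gamma\delta\in E(H).\tag{3}$$

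Descend the tree of $H$ while maintaining $B_\gamma\subseteq\varphi^{-1}(\gamma)$ for all $\gamma$. At an unsuccessful node, $\varphi$ maps the edges of $G[O]$ to edges of $H$, but $G[O]$ is not colourable. So $\varphi(y)\notin\Lambda(y)$ for some $y\in O$, and we move to the corresponding child. We therefore reach a successful leaf, with a colouring $\psi$ of $G$.

By the definition of the lists, every row $y$ and column $z$ can be written as

$$\mathbf Y[y,*]=\sum_{y'\in B_{\psi(y)}}\lambda_{yy'}\mathbf Y[y',*],\qquad \mathbf Y[*,z]=\sum_{z'\in B_{\psi(z)}}\mu_{zz'}\mathbf Y[*,z'].$$

Set all other coefficients to zero, and define

$$\mathbf X'[y,z]=\sum_{y',z'}\lambda_{yy'}\,\mu_{zz'}\,\mathbf X[y',z'].$$

If $yz\in E(G)$, then $\psi(y)\psi(z)\in E(H)$. By (3), we may replace $\mathbf X$ by $\mathbf Y$ in this sum. This gives $\mathbf X'[y,z]=\mathbf Y[y,z]=\mathbf M[y,z]$, so $\mathbf X'$ completes $\mathbf M$.

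Finally, $B_{\psi(y)}$ is contained in one cluster of $\mathbf X$. Row $y$ of $\mathbf X'$ therefore lies in the image of that cluster's span under the linear map given by $\mu$. There are at most $t$ such images, each of dimension at most $d$. □

**Corollary 16.** *Every shallow class is local.*

*Proof.* Let $\mathbf M$ be an obstruction. Take a $(d,t)$-completion of all rows but one, and fill the remaining row arbitrarily. This completion has rank at most $td+1$. Lemma 15 gives a set $S$ of bounded size such that $\mathbf M[S]$ is a no-instance. By minimality, $\mathbf M=\mathbf M[S]$. □

For the algorithm we must obtain $\mathbf Y$ without solving polynomial systems and without letting the numbers grow. We use a piecewise version of the skeleton decomposition (Goreinov, Tyrtyshnikov, and Zamarashkin 1997).

For sets $R$ of rows and $C$ of columns, write $C_y=C\cap N(y)$ and $R_z=R\cap N(z)$. The pair $(R,C)$ is an *$s$-skeleton* of $\mathbf M$ if $|R|,|C|\le s$ and there are matrices $\Gamma_{C',R'}$ over $\mathbb F$, for $C'\subseteq C$ and $R'\subseteq R$, such that

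$$\mathbf M[y,z]=\mathbf M[y,C_y]\;\Gamma_{C_y,R_z}\;\mathbf M[R_z,z]\quad\text{for all }yz\in E(G).\tag{4}$$

All entries of $\mathbf M$ occurring in (4) are known, so (4) is a linear system in the entries of the matrices $\Gamma$.

**Lemma 17.** *(i) An $s$-skeleton yields a completion over $\mathbb F$ of rank at most $s2^s$.*

*(ii) If $\mathbf X$ is a completion of rank at most $r$ over an extension field of $\mathbb F$, then minimal row and column cores of $\mathbf X$ form a $\rho(r)$-skeleton.*

*Proof.* For (i), use the right side of (4) at every position. The rows with a given set $C_y$ then span a space of dimension at most $s$.

For (ii), choose $\Gamma_{C',R'}$ to be a generalized inverse of $\mathbf X[R',C']$. Given an edge $yz$, put $\mathbf A=\mathbf X[R_z,C_y]$, so that $\mathbf A\Gamma_{C_y,R_z}\mathbf A=\mathbf A$. The cores provide vectors $\lambda,\mu$ with $\mathbf X[y,*]=\lambda\mathbf X[R_z,*]$ and $\mathbf X[*,z]=\mathbf X[*,C_y]\mu$. The right side of (4) is then $\lambda\mathbf A\Gamma_{C_y,R_z}\mathbf A\mu=\lambda\mathbf A\mu=\mathbf X[y,z]$. A linear system over $\mathbb F$ that is solvable over an extension is solvable over $\mathbb F$. □

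**Theorem 18.** *Let $\mathcal P$ be shallow and decidable, and let $\mathbb F$ be $\mathrm{GF}(p)$ or $\mathbb Q$. In time FPT in $d+t+k$, one can compute a set $S$ of size bounded by a computable function of $d+t+k$ with the following property: over every extension field of $\mathbb F$, the matrix $\mathbf M$ has a $(d,t)$-completion if and only if $\mathbf M[S]$ has one.*

*Consequently, $\mathrm{CSC}_{\mathcal P}$ and its variants over $\mathbb R$ and $\mathbb C$ are FPT.*

*Proof.* Let $r_1=\rho(td)2^{\rho(td)}$ and $r_2=\rho(r_1)2^{\rho(r_1)}$. Let $\mathbf M_i$ consist of the first $i$ rows of $\mathbf M$. We maintain a $\rho(r_1)$-skeleton of $\mathbf M_i$, starting with the empty pair for $i=0$.

By Lemma 17(i), the current skeleton gives a completion of $\mathbf M_{i+1}$ of rank at most $r_2+1$, where missing entries of the new row are set to zero. Apply Lemma 15 to $\mathbf M_{i+1}$ with $(r_1,1)$ in place of $(d,t)$, obtaining a set $S$. Search for a $\rho(td)$-skeleton of $\mathbf M[S]$ by trying all pairs.

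- If there is none, then by Lemma 17(ii) the matrix $\mathbf M[S]$ has no $(d,t)$-completion over any extension field. Neither has $\mathbf M$, and we output $S$.
- Otherwise, Lemma 17(i) gives a completion of $\mathbf M[S]$ of rank at most $r_1$. Lift it to $\mathbf M_{i+1}$ and compute minimal cores greedily. By Lemma 17(ii), they form the next skeleton.

After the last row we have a completion of $\mathbf M$ of rank at most $r_2$. A final application of Lemma 15, now with $(d,t)$, gives the output. Only index sets pass from one round to the next, so bit lengths do not accumulate.

To decide $\mathbf M[S]$, try all partitions of its rows into at most $t$ parts. A part can be completed to rank at most $d$ exactly when the equations $\langle u(y),v(z)\rangle=\mathbf M[y,z]$ at its known positions have a solution in $d$-dimensional vectors. There are at most $d|S|$ variables, so Proposition 2 applies. Over $\mathbb C$, separate real and imaginary parts. □

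Theorems 7, 8 and 18 and Corollary 16 together prove Theorem 3.

## Special Cases of CSC

**No Large Missing Block** The algorithm uses $\mathcal P$ and $k$ only through upper bounds on $w$ and $\ell_q$. These bounds may therefore depend on a further parameter.

**Corollary 19.** *On matrices promised to have no $s\times s$ submatrix of missing entries, CSC is FPT in $d+t+s$, both over $\mathrm{GF}(p)$ with $p$ in the input and over $\mathbb R$ and $\mathbb C$.*

*Proof.* An induced matching of size $2s$ contains such a submatrix, so $w<2s$. A $q$-thread of length $4qs$ has $2s$ edges with the same colour and the same parity of index. By (1), the tails of the first $s$ and the heads of the last $s$ form a missing block. Hence $\ell_q<4qs$. □

The least admissible $s$ exceeds by at most one each of the following: the covering number, the largest number of missing entries in a row, and the treewidth of the graph of missing positions.

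For hereditary classes that are also closed under revealing entries, Corollary 19 is best possible. Such a class with unbounded missing blocks contains every mask, so the NP-hardness result of Peeters (1996) applies.

**One Gap per Row** Let $\mathcal I$ consist of the masks whose columns can be ordered so that each row misses one interval, possibly empty. This models time series with one outage each, and permits arbitrarily large missing blocks. Let $\mathcal A$ consist of the masks whose columns can be placed on a circle so that each row misses exactly the columns in an open arc shorter than half the circle.

**Theorem 20.** *$\mathrm{CSC}_{\mathcal I}$ is FPT, whereas $\mathrm{CSC}_{\mathcal A}$ is W[1]-hard even for $t=1$. The same holds over $\mathbb R$ and $\mathbb C$.*

*Proof.* The class $\mathcal I$ is hereditary and decidable, and we show that it is shallow. In an induced matching of size three, the row matched to the middle column would miss the two outer columns, and hence also its own. So $w\le2$.

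Number the columns in order, and represent each gap by a real open interval with non-integer endpoints. In a $q$-thread, refine each edge colour by the direction of the edge and by whether its column lies left or right of its row's gap. This gives at most $4q$ colours. Call an edge *rising* if it leads from a row to a column left of the gap, or from a column right of the gap to the row. Call it *falling* otherwise.

Consider two rising edges of the same colour, in thread order. Let $z,z'$ be their columns, and let $e,e'$ be the gap endpoints facing these columns. By (1), we have $z<e<z'<e'$ if the edges leave rows, and $e<z<e'<z'$ if they enter rows. So columns and facing endpoints both increase along a rising colour. Symmetrically, both decrease along a falling colour.

Call an inner vertex a *turn* if one of its edges is rising and the other is falling. The two edges at a turn share either their column or their facing endpoint. Hence no two turns have the same ordered pair of colours, and there are at most $16q^2$ turns.

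Along a subpath of rising edges, successive columns decrease, so no colour repeats. Symmetrically, no colour repeats along a subpath of falling edges. Thus $\ell_q\le4q(16q^2+1)$, and Theorem 18 applies.

For $\mathcal A$, let $\varepsilon=1/(8n)$ and place $x_i$ at $i(\tfrac14-\varepsilon)$ on $\mathbb R/\mathbb Z$, for $0\le i\le n$. Even indices are rows and odd indices are columns. A row misses the columns at distance less than $\tfrac14-\varepsilon$. Consecutive vertices are then adjacent. If $i<j<n$ and $i\equiv j\pmod4$, the distance from $x_i$ to $x_{j+1}$ is $\tfrac14-(j+1-i)\varepsilon$, so they are not adjacent. This is a 4-thread constructed in polynomial time, and Theorem 8 applies. □

**Few Incomplete Rows** Over a fixed prime field, the covering number also handles linear equations on the rows, and unbounded $d$ when $t=1$ (Ganian et al. 2018; 2020). Neither result extends to unbounded domains unless FPT = W[1].

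**Theorem 21.** *The following problems are W[1]-hard, both over $\mathrm{GF}(p)$ with $p$ given in unary and over $\mathbb Q$, $\mathbb R$ and $\mathbb C$.*

*(i) Completion to rank at most $d$ where every row must satisfy a given system of linear equations, parameterized by $d$ plus the total number of rows.*

*(ii) Completion to rank at most $d$ without constraints, parameterized by the number of incomplete rows.*

*Proof.* We first reduce SELECTION to choosing one point from each of $g+3$ affine subspaces so that the chosen points have rank at most $g+1$. The gadget is the classical encoding of an eigenvalue by four subspaces (Gelfand and Ponomarev 1972).

A vector consists of a *tag* in $\mathbb F^{\{0,\dots,g\}}$ and, for each $i\in[g]$, a block in $\mathbb F^{A_i}\times\mathbb F^{A_i}$. Let $\Delta_i$ be the diagonal matrix whose diagonal lists $A_i$. The points are constrained as follows.

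- $x_0$ has tag $e_0$, and its $i$-th block has the form $(0,\eta_i)$.
- For $i\in[g]$, $x_i$ has tag $e_i$ and $i$-th block $(\xi_i,0)$, where the entries of $\xi_i$ sum to 1. Its other blocks are zero.
- $x_{g+1}$ has tag $(1,\dots,1)$, and its $i$-th block has the form $(\zeta_i,\Delta_i\zeta_i)$.
- $x_{g+2}$ has tag $(1,L_1(\theta),\dots,L_g(\theta))$ for some $\theta$, and each of its blocks has two equal halves.

By the tags, the rank is at most $g+1$ exactly when
$$x_{g+1}=x_0+\sum_{i\in[g]}x_i\quad\text{and}\quad x_{g+2}=x_0+\sum_{i\in[g]}L_i(\theta)x_i.$$
These two sums lie in the prescribed subspaces exactly when $\eta_i=\Delta_i\xi_i=L_i(\theta)\xi_i$ for all $i$. Since $\xi_i\neq0$, this forces $L_i(\theta)\in A_i$. Conversely, if $L_i(\theta)\in A_i$, the corresponding unit vector serves as $\xi_i$.

For (i), write the $j$-th subspace as $\{x:\mathbf C_jx=b_j\}$. Use columns for $x$ and for one further block $v_j$ per subspace, and impose $v_j=\mathbf C_jx$ for all $j$ on every row. Row $j$ has $v_j=b_j$ and is otherwise missing. Its valid completions correspond to the points of the $j$-th subspace, and the rank of the matrix is the rank of these points.

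For (ii), write the $j$-th subspace as $a_j$ plus the row space of a matrix $\mathbf B_j$. Use columns for $x$, and a block $j$ with one column per row of $\mathbf B_j$. For each $j$, add complete rows with $\mathbf B_j$ in the $x$-part and $-\mathbf I$ in block $j$. Also add one incomplete row with $a_j$ in the $x$-part and $\bullet$ throughout block $j$. All other entries are zero.

If the missing part of this row is filled with $\lambda_j$, row operations turn it into $(a_j+\lambda_j\mathbf B_j,0)$. The rank of the completed matrix is therefore the number of complete rows plus the rank of the chosen points. Set $d$ to that number plus $g+1$. □

## Conclusion

We determined the hereditary classes of patterns on which, allowing $k$ exceptional rows and columns, subspace clustering is certified by bounded submatrices over all fields. With the prime in the input, the same classes mark the boundary of fixed-parameter tractability, subject to the decidability and uniformity conditions of Theorem 3.

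Three questions remain open. Over $\mathbb R$ and $\mathbb C$, we have not classified the classes with unbounded induced matchings and bounded threads, because Theorem 7 enumerates the field. Over a fixed finite field our algorithm applies but our W[1]-hardness proofs do not, and more classes may be tractable. Finally, our parameter dependence comes from Ramsey's theorem and is far from practical. We do not know how much it can be reduced, even for matrices with one gap per row.
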